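\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{microtype}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\X{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\pr}{\mathbb{P}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
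\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\gap}{gap}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\Dl}{\bar{\D}}
\newcommand{\Sinp}{\bar{S}_{\mathrm{inp}}}
\newcommand{\Scln}{\bar{S}_{\mathrm{cln}}}
\newcommand{\pup}{p_{\mathrm{up}}}
\newcommand{\pdown}{p_{\mathrm{down}}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\opttotal}{\opt_{\mathrm{total}}}

\title{Supervised Learning with (Heavy) Contamination\\ without Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Klivans, Stavropoulos, Tian and Vasilyan (2025) proved that a class with low-degree polynomial approximators under a hypercontractive distribution can be learned efficiently to error $2\eta+\eps$ after an adversary replaces an $\eta$ fraction of the training set. Their proof and its later strengthening both rest on an iterative outlier filter. We give a short proof in which no example is removed. The learner fits two polynomials, one per label, by linear programming, and thresholds one of them. The only tools are Markov's inequality, Hoeffding's inequality and the VC theorem. The argument gives all three learning theorems of that paper, without assuming hypercontractivity:
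\begin{enumerate}
    \item Approximators with squared error $O(\eps^2)$ suffice for learning with bounded contamination to error $2\eta+\eps$.
    \item Sandwiching approximators with error $\eps/2$ suffice for learning with heavy contamination. The degree and the number of clean examples no longer depend on the contamination ratio.
    \item The same sandwiching approximators suffice for tolerant testable learning.
\end{enumerate}
\end{abstract}

\section{Introduction}

Polynomial regression is the standard way to learn a Boolean concept when labels may be wrong \cite{KKMS08}. It breaks down when the features may be wrong as well, because one planted point at which the approximating polynomial is huge can dominate the objective. The usual remedy is to find and delete such points before fitting anything \cite{KLS09,DKS18,GSSV24,KSV25}. Klivans, Stavropoulos, Tian and Vasilyan \cite{KSTV25} developed a general procedure of this kind, \emph{iterative polynomial filtering}, and used it to obtain efficient learners in the two models below. In both, the clean features follow a distribution $\D^*$ on $\X$ from which the learner can draw its own unlabeled examples, and $\C$ is a class of functions $\X\to\{\pm1\}$.

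\paragraph{Learning with Bounded Contamination.} The first model is essentially the nasty noise of \cite{BEK02}.

\begin{definition}[BC-Learning]\label{def:bc}
\textit{Fix $f\in\C$ and $\eta\in[0,1)$, both unknown to the learner. Let $\Scln$ consist of $m$ independent examples $(\x,f(\x))$ with $\x\sim\D^*$. After inspecting $\Scln$, an adversary overwrites at most $\eta m$ of them with any labeled examples it likes, producing $\Sinp$. A BC-learner is given $(\eps,\delta,\Sinp)$ and must return, with probability at least $1-\delta$, a function $h:\X\to\{\pm1\}$ with
\[
    \pr_{\x\sim\D^*}[h(\x)\ne f(\x)]\le 2\eta+\eps .
\]}
\end{definition}

For deterministic hypotheses the term $2\eta$ cannot be improved in general \cite{BEK02}. The main theorem of \cite{KSTV25} (Theorem 4.2 there) is the following. Suppose that $\D^*$ is $A$-hypercontractive, a condition that bounds all moments of every polynomial in terms of its first absolute moment. Suppose also that each $f\in\C$ has a degree-$\ell$ approximator with mean squared error $\eps^4/C$, for a large constant $C$. Then $\C$ has a BC-learner with running time $\poly(A^\ell,(\log\frac1\delta)^\ell,(d+1)^\ell,\frac1\eps)$ and sample complexity $\eps^{-6}\,O(Ad\log\frac1\delta)^{4\ell+1}$, where $d$ is the dimension.

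\paragraph{Learning with Heavy Contamination.} In the second model, which is due to \cite{KSTV25}, nothing is deleted but the clean examples may be a small minority.

\begin{definition}[HC-Learning]\label{def:hc}
\textit{Let $\Scln$ consist of $m$ independent draws from a distribution $\Dl$ on $\X\times\{\pm1\}$ with marginal $\D^*$. After inspecting $\Scln$, an adversary enlarges it to a set $\Sinp$ of at most $Qm$ labeled examples. Let $\opttotal$ be the least fraction of $\Sinp$ misclassified by a member of $\C$. An HC-learner is given $(\eps,\delta,Q,\Sinp)$ and must return, with probability at least $1-\delta$, a function $h:\X\to\{\pm1\}$ with
\[
    \pr_{(\x,y)\sim\Dl}[h(\x)\ne y]\le Q\cdot\opttotal+\eps .
\]}
\end{definition}

Here \cite{KSTV25} show that sandwiching polynomials suffice, with a degree that grows with $Q$. Both this growth and the hypercontractivity assumption enter through the filter. So we ask: \emph{does the learner need to remove outliers at all?}

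\subsection{Our Results}

\paragraph{Learning from Contaminated Datasets.} It does not. A small change to the regression objective makes it robust on the raw dataset. Theorem~\ref{thm:bc} recovers the main theorem of \cite{KSTV25} in full: the hypothesis is deterministic, $\eta$ is unknown, the adversary is adaptive and the error is $2\eta+\eps$. The whole proof is in Sections~\ref{sec:regression} and~\ref{sec:bc}, apart from a textbook uniform convergence bound recalled in Appendix~\ref{app:tools}.

A few more lines give the heavy contamination theorem (Theorem~\ref{thm:hc}). Table~\ref{table:comparison} compares the parameters. For example, intersections of $k$ halfspaces have $\eps$-sandwiching degree $\tilde O(k^6/\eps^2)$ under the Gaussian \cite{GOWZ10}. For constant $\delta$, this bound gives HC-learning in time $d^{\tilde O(Q^2k^6/\eps^4)}$ in \cite{KSTV25}, and in time $\poly(Q)\cdot d^{\tilde O(k^6/\eps^2)}$ here.

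\begin{table}[ht]
\centering\small
\begin{tabular}{l c c c c}
\toprule
 & \multicolumn{2}{c}{\textbf{Approximation Error Needed}} & \multicolumn{2}{c}{\textbf{Clean Examples}}\\
\textbf{Model} & \cite{KSTV25} & This work & \cite{KSTV25} & This work\\
\midrule
Bounded & $\eps^4/C$ & $\eps^2/49$ & $O(Ad)^{4\ell+1}/\eps^{6}$ & $O((d+1)^{2\ell}/\eps^2)$\\
Heavy & $\eps^2/(CQ)$ & $\eps/2$ & $Q^2\,O(Ad)^{2\ell}/\eps^{5}$ & $O((d+1)^{\ell}/\eps^2)$\\
Testable & $\eps/(C(1+\tau/\eps))$ & $\eps/2$ & $O(Ad)^{2\ell}/\eps^{5}$ & $O((d+1)^{\ell}/\eps^2)$\\
\bottomrule
\end{tabular}
\caption{Requirements for constant $\delta$, where $\ell$ is the degree that attains the listed error. The error is mean squared error in the first row and sandwiching error in the others. The bounds of \cite{KSTV25} assume that $\D^*$ is $A$-hypercontractive, and ours do not.}
\label{table:comparison}
\end{table}

\paragraph{Testable Learning.} The third learning theorem of \cite{KSTV25} concerns testable learning \cite{RV23} with tolerance $\tau$ \cite{GSSV24}. We recover it in Theorem~\ref{thm:testable}, with a tester that compares the frequency of a single event in two samples.

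\subsection{Our Techniques}

\paragraph{Paired Polynomial Regression.} We fit two polynomials. The first, $p_1$, pays the hinge loss on positive examples only, and the second, $p_{-1}$, pays it on negative examples only. To tie them together, we charge for the amount by which $p_1$ exceeds $p_{-1}$ on unlabeled examples from $\D^*$, which the adversary cannot touch. Minimizing the total cost is a linear program. Thresholding both polynomials at a well-chosen common value does not increase the cost.

\paragraph{Learning with Bounded Contamination.} The hinge loss is unbounded, but we need it to be bounded for only two pairs: the rounded output, and the pair with which we compare the optimum. The output is Boolean, so the deleted examples hide at most $\eta$ of its loss. For the comparison, take an approximator $p$ of the target and set
\[
    q_1=\tfrac12(1+p)^2-1,\qquad q_{-1}=1-\tfrac12(1-p)^2 .
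\]
Both agree with $p$ wherever $p=\pm1$, so both still approximate the target. Moreover, $q_1\ge-1$ and $q_{-1}\le1$ \emph{everywhere}. An inserted example therefore costs this pair no more than an ordinary misclassification, however large $p$ is there, and all insertions together cost at most $\eta$. These two contributions are the $2\eta$ in the theorem.

By comparison, the proof in \cite{KSTV25} truncates the data, runs a loop that solves a convex program and locates a tail threshold in each round, and balances the clean points removed against the corrupted ones. It then bounds the effect of the outliers that survive. It needs spectral concentration of moment matrices and three applications of the Marcinkiewicz--Zygmund inequality. All of these steps disappear. The two ingredients we keep, threshold rounding and VC generalization, are used there as well.

\paragraph{Learning with Heavy Contamination.} The sandwiching polynomials of a concept already form a pair that pays no more than the concept itself on any labeled example. Their difference is charged only under $\D^*$, so it is never multiplied by $Q$.

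\subsection{Related Work}

\paragraph{Supervised Learning with Noise.} Filtering has been used for halfspaces \cite{KLS09}, for other geometric concepts \cite{DKS18}, and for classes with sandwiching polynomials \cite{GSSV24,KSV25,CGK26}. Blanc \cite{Bla26} showed that \emph{randomized} hypotheses can reach error $\eta+\eps$. Klivans, Stavropoulos, Tikhonov and Vasilyan \cite{KSTV26} achieved this efficiently under hypercontractive distributions, already from approximators with squared error $O(\eps^2)$, and they also describe a conversion to deterministic hypotheses. Theirs is the only other route to the main theorem of \cite{KSTV25} that we know. It runs a weighted iterative filter in every round of an online optimization procedure. We do not recover their $\eta+\eps$ guarantee.

\paragraph{One-Sided Regression.} Our ingredients have precedents. Rounding a linear program with a random threshold is from \cite{KKMS08}. Reliable learning combines two one-sided classifiers \cite{KKM12}, which Kanade and Thaler \cite{KT14} compute by hinge-loss linear programs over polynomials. Trading the coverage of two class regions against their overlap is familiar from set-valued classification \cite{Lei14}.

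The closest work technically is that of Lee, Mehrotra and Zampetakis. They learn from positive and unlabeled examples by constrained polynomial regression, analyzed through non-negative approximators \cite{LMZ25}, and they construct such approximators as $(1+p)^2/4$ \cite{LMZ26}. Up to an affine change, $q_1$ and $q_{-1}$ are this construction applied to $p$ and $-p$. Their difference, $p^2-1$, is the polynomial that \cite{KSTV25} control by filtering. What we add is the joint objective, and the observation that it tolerates contamination with the sharp constant.

\paragraph{Testable Learning.} Sandwiching polynomials were first shown to give testable learners in \cite{GKK23}, by matching moments. The tolerant testers of \cite{GSSV24,KSTV25} are built on filters.

\section{Notation}

The feature space $\X$ is $\R^d$ or $\{\pm1\}^d$. We write $[a]_+=\max\{a,0\}$ and set $\sign(0)=1$. Polynomials of degree at most $r$ form a vector space of dimension at most $(d+1)^r$, and the sign of such a polynomial is a \emph{degree-$r$ PTF}. A bar marks a labeled distribution or dataset, and dropping the bar drops the labels. Datasets are multisets, identified with their empirical distributions. We put $\err(h;\Dl)=\pr_{(\x,y)\sim\Dl}[h(\x)\ne y]$. Running times suppress a polynomial dependence on the bit length of the examples.

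\section{Paired Polynomial Regression}\label{sec:regression}

We begin with the two quantities that make up the objective.

\begin{definition}[Loss and Gap]
For a pair $\bg=(g_1,g_{-1})$ of real functions on $\X$, let
\[
    \loss(\bg;\Dl)=\E_{(\x,y)\sim\Dl}\ \tfrac12\bigl[1-y\,g_y(\x)\bigr]_+\,,\qquad
    \gap(\bg;\D)=\E_{\x\sim\D}\ \tfrac12\bigl[g_1(\x)-g_{-1}(\x)\bigr]_+\,.
\]
\end{definition}

For a pair $\bh$ of $\{\pm1\}$-valued functions, these are the probabilities of the events $h_y(\x)\ne y$ and $h_1(\x)>h_{-1}(\x)$. If $h_1(\x)\ne y$ but $h_y(\x)=y$, then $y=-1$ and $h_1(\x)>h_{-1}(\x)$. Hence
\begin{equation}\label{eq:error}
    \err(h_1;\Dl)\le\loss(\bh;\Dl)+\gap(\bh;\D).
\end{equation}
Algorithm~\ref{alg:regression} minimizes an empirical version of the right-hand side over polynomials, and then rounds.

\begin{theorem}[Paired Regression]\label{thm:regression}
Let $\gamma,\delta\in(0,1)$, $\eta\ge0$ and $Q,r\ge1$, and put $n=\lceil C((d+1)^r+\log\frac1\delta)/\gamma^2\rceil$ for a large universal constant $C$. Let $\D^*$ and $\Dl$ be any distributions on $\X$ and $\X\times\{\pm1\}$, and let $\Scln$ consist of $m\ge n$ independent draws from $\Dl$. Suppose that $\Sinp$ has size at most $Qm$ and contains all but at most $\eta m$ of the examples in $\Scln$. Let $\bq$ be any pair of polynomials of degree at most $r$. Both $\Sinp$ and $\bq$ may depend on $\Scln$, but they are chosen before the algorithm runs.

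Then Algorithm~\ref{alg:regression} takes time $\poly(|\Sinp|,n)$, and with probability at least $1-\delta/2$ its output $\bh$ has the following properties.
\begin{enumerate}
    \item\label{item:estimates} The loss and gap of $\bh$ on $\Scln$ are within $\gamma$ of their values under $\Dl$, and its gap on each reference set $S_j$ is within $\gamma$ of $\gap(\bh;\D^*)$.
    \item\label{item:main} $\loss(\bh;\Dl)+\gap(\bh;\D^*)\le\eta+Q\cdot\loss(\bq;\Sinp)+2\gap(\bq;\D^*)+2\gamma$.
\end{enumerate}
\end{theorem}

\begin{algorithm}[ht]
\caption{Paired Polynomial Regression}\label{alg:regression}
\DontPrintSemicolon
\KwIn{Labeled set $\Sinp$, degree $r$, weight $Q$, parameters $\gamma,\delta$, sample access to $\D^*$}
\KwOut{A pair $\bh=(h_1,h_{-1})$ of degree-$r$ PTFs}
\BlankLine
Draw $J=\lceil\log_2(4/\delta)\rceil$ independent reference sets $S_1,\dots,S_J$, each of $n$ points from $\D^*$.\;
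Find a pair $\bp$ of polynomials of degree at most $r$ that minimizes
\[
    \Phi(\bp)=Q\cdot\loss(\bp;\Sinp)+\min_{j\le J}\gap(\bp;S_j).
\]\;
Among the pairs $\bh^t=(\sign(p_1-t),\,\sign(p_{-1}-t))$, $t\in[-1,1]$, return one minimizing $\Phi$.\;
\end{algorithm}

We use several reference sets only to make the dependence on $1/\delta$ logarithmic.

\begin{proof}[Proof of Theorem~\ref{thm:regression}]
For each fixed $j$, the minimization over $\bp$ is a linear program in the coefficients, with one slack variable for each term $[\,\cdot\,]_+$. It is feasible and bounded below by $0$, so it has an optimum, and we keep the best of the $J$ solutions. The function $t\mapsto\Phi(\bh^t)$ can change only at the values that $p_1$ and $p_{-1}$ take on the input and reference points, so it can be minimized by sorting. This gives the running time.

\begin{claim}
$\Phi(\bh)\le\Phi(\bp)$.
\end{claim}
\begin{proof}
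Draw $t$ uniformly from $[-1,1]$. For each $\x$ we have
\begin{align*}
    \pr_t[h^t_1(\x)\ne1]&=\pr_t[t>p_1(\x)]\le\tfrac12[1-p_1(\x)]_+\,,\\
    \pr_t[h^t_{-1}(\x)\ne-1]&=\pr_t[t\le p_{-1}(\x)]\le\tfrac12[1+p_{-1}(\x)]_+\,,\\
    \pr_t[h^t_1(\x)>h^t_{-1}(\x)]&=\pr_t[p_{-1}(\x)<t\le p_1(\x)]\le\tfrac12[p_1(\x)-p_{-1}(\x)]_+\,.
\end{align*}
Apply the first bound to the positive examples of $\Sinp$, the second to the negative ones, and the third to the set $S_j$ that attains the minimum in $\Phi(\bp)$. This gives $\E_t\Phi(\bh^t)\le\Phi(\bp)$, and the best $t$ is no worse than the average.
\end{proof}

Part~\ref{item:estimates} is uniform convergence for PTFs (Lemma~\ref{lem:vc}), applied to $\Scln$ and to each $S_j$ with failure probability $\delta/(4(J+1))$. Next, fix $\Sinp$ and $\bq$. By Markov's inequality, each $S_j$ independently satisfies $\gap(\bq;S_j)\le2\gap(\bq;\D^*)$ with probability at least $1/2$. So some $S_j$ satisfies it, except with probability $2^{-J}\le\delta/4$. Assume that this event and part~\ref{item:estimates} both hold.

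The loss of $\bh$ on a single example is $0$ or $1$. At most $\eta m$ clean examples are missing from $\Sinp$, and $|\Sinp|\le Qm$, so $\loss(\bh;\Scln)\le\eta+Q\cdot\loss(\bh;\Sinp)$. With part~\ref{item:estimates}, this gives
\[
    \loss(\bh;\Dl)+\gap(\bh;\D^*)\le\eta+\Phi(\bh)+2\gamma .
\]
By the claim and the optimality of $\bp$,
\[
    \Phi(\bh)\le\Phi(\bp)\le\Phi(\bq)\le Q\cdot\loss(\bq;\Sinp)+2\gap(\bq;\D^*).
\]
Together these prove part~\ref{item:main}.
\end{proof}

\section{Applications}

Each application comes from a choice of the pair $\bq$. As in \cite{KSTV25}, the algorithms are given the degree $\ell\ge1$. The running times below are for a clean sample of the stated size. Larger samples give the same guarantees in time polynomial in their size.

\subsection{Learning with Bounded Contamination}\label{sec:bc}

\begin{definition}[Polynomial Approximators]
The class $\C$ has \emph{$\eps$-approximate degree} at most $\ell$ under $\D^*$ if each $f\in\C$ satisfies $\E_{\x\sim\D^*}[(f(\x)-p(\x))^2]\le\eps$ for some polynomial $p$ of degree at most $\ell$.
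\end{definition}

\begin{theorem}[BC-Learning from Approximators]\label{thm:bc}
Let $\eps,\delta\in(0,1)$, let $\D^*$ be any distribution on $\X$, and suppose that $\C$ has $\frac{\eps^2}{49}$-approximate degree at most $\ell$ under $\D^*$. Then $\C$ has a BC-learner with respect to $\D^*$ that uses $O(((d+1)^{2\ell}+\log\frac1\delta)/\eps^2)$ labeled examples and time $\poly((d+1)^\ell,\frac1\eps,\log\frac1\delta)$.
\end{theorem}

Since $\eps^4/C\le\eps^2/49$ for $C\ge49$, this implies Theorem 4.2 of \cite{KSTV25}.

\begin{proof}[Proof of Theorem~\ref{thm:bc}]
Run Algorithm~\ref{alg:regression} with $r=2\ell$, $Q=1$ and $\gamma=\eps/7$, and output $h_1$.

Let $f$ be the target and $\Dl$ the distribution of $(\x,f(\x))$ for $\x\sim\D^*$. Choose $p$ of degree at most $\ell$ with $\E_{\D^*}[(f-p)^2]\le\gamma^2$, and define
\[
    q_y=p+\tfrac y2\,(p^2-1)\qquad\text{for }y\in\{\pm1\}.
\]
For \emph{any} labeled example $(\x,y)$, put $s=1-y\,p(\x)$. Then $|s|=|y-p(\x)|$ and $p(\x)^2-1=s^2-2s$, so
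\begin{align}
    \tfrac12\bigl[1-y\,q_y(\x)\bigr]_+&=\bigl[s-s^2/4\bigr]_+\le\min\{1,|s|\},\label{eq:loss}\\
    \tfrac12\bigl[q_1(\x)-q_{-1}(\x)\bigr]_+&=\bigl[s^2/2-s\bigr]_+\le s^2/2+|s|.\label{eq:gap}
\end{align}
Under $\Dl$ we have $\E[s^2]\le\gamma^2$, and hence $\E|s|\le\gamma$. So \eqref{eq:gap} gives $\gap(\bq;\D^*)\le3\gamma/2$.

By \eqref{eq:loss}, the loss of $\bq$ on a single example always lies in $[0,1]$, and its mean under $\Dl$ is at most $\gamma$. Hoeffding's inequality gives $\loss(\bq;\Scln)\le2\gamma$, except with probability $e^{-2\gamma^2m}\le\delta/2$. Overwriting an example raises this average by at most $1/m$, so $\loss(\bq;\Sinp)\le\eta+2\gamma$.

By \eqref{eq:error} and Theorem~\ref{thm:regression}, with probability at least $1-\delta$,
\[
    \err(h_1;\Dl)\le\eta+(\eta+2\gamma)+3\gamma+2\gamma=2\eta+\eps.\qedhere
\]
\end{proof}

\begin{remark}[Noisy clean labels]
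Suppose instead that $\Dl$ is any labeled distribution with marginal $\D^*$, as in Definition 5.1 of \cite{KSTV25}, and build $\bq$ from any $f\in\C$. The gap does not depend on the labels. Since $\min\{1,|y-p(\x)|\}\le\ind\{y\ne f(\x)\}+|f(\x)-p(\x)|$, the mean loss of $\bq$ is at most $\err(f;\Dl)+\gamma$. The same proof then gives error $2\eta+\err(f;\Dl)+\eps$.
\end{remark}

\subsection{Learning with Heavy Contamination}

\begin{definition}[Sandwiching Approximators]
The class $\C$ has \emph{$\eps$-sandwiching degree} at most $\ell$ under $\D^*$ if each $f\in\C$ satisfies $\pdown\le f\le\pup$ on all of $\X$ for some polynomials $\pdown,\pup$ of degree at most $\ell$ with $\E_{\D^*}[\pup-\pdown]\le\eps$.
\end{definition}

If $\pdown,\pup$ sandwich $f$ with error $\eps/2$, then the pair $\bq=(\pup,\pdown)$ satisfies $y\,q_y(\x)\ge y\,f(\x)$ for all $(\x,y)$. Consequently,
\begin{equation}\label{eq:sandwich}
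    \loss(\bq;\bar S)\le\err(f;\bar S)\ \text{ for every dataset }\bar S,\qquad 2\gap(\bq;\D^*)\le\eps/2 .
\end{equation}
The next theorem implies Theorem 4.4 of \cite{KSTV25}.

\begin{theorem}[HC-Learning from Sandwiching]\label{thm:hc}
Let $\eps,\delta\in(0,1)$ and $Q\ge1$, let $\D^*$ be any distribution on $\X$, and suppose that $\C$ has $\frac\eps2$-sandwiching degree at most $\ell$ under $\D^*$. Then $\C$ has an HC-learner with respect to $\D^*$ that uses $O(((d+1)^{\ell}+\log\frac1\delta)/\eps^2)$ clean examples and time $\poly(Q,(d+1)^\ell,\frac1\eps,\log\frac1\delta)$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:regression} with $r=\ell$, the given $Q$ and $\gamma=\eps/4$, and output $h_1$. Let $f\in\C$ attain $\opttotal$ on $\Sinp$, and let $\bq$ be its sandwiching pair. This choice does not depend on the reference sets, so Theorem~\ref{thm:regression} applies with $\eta=0$. Together with \eqref{eq:error} and \eqref{eq:sandwich}, it gives $\err(h_1;\Dl)\le Q\cdot\opttotal+\eps/2+2\gamma=Q\cdot\opttotal+\eps$ with probability at least $1-\delta/2$.
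\end{proof}

\subsection{Tolerant Testable Learning}

\begin{definition}[Tolerant Testable Learning \cite{GSSV24}]
\textit{A tolerant tester-learner for $\C$ with respect to $\D^*$ is given $\eps,\delta,\tau\in(0,1)$ and a set $\Sinp$ of independent draws from an arbitrary labeled distribution $\Dl$. It either rejects, or accepts and returns $h:\X\to\{\pm1\}$. With probability at least $1-\delta$, both of the following must be true.
\begin{enumerate}
    \item (Soundness) If it accepts, then $\err(h;\Dl)\le\opt+\tau+\eps$, where $\opt=\inf_{f\in\C}\err(f;\Dl)$.
    \item (Completeness) It accepts if $\D$ is within total variation distance $\tau$ of $\D^*$.
\end{enumerate}}
\end{definition}

The next theorem implies Theorem 4.8 of \cite{KSTV25}.

\begin{theorem}[Tolerant Testable Learning from Sandwiching]\label{thm:testable}
Let $\eps,\delta,\tau\in(0,1)$, let $\D^*$ be any distribution on $\X$, and suppose that $\C$ has $\frac\eps2$-sandwiching degree at most $\ell$ under $\D^*$. Then $\C$ has a tolerant tester-learner with respect to $\D^*$ that uses $O(((d+1)^{\ell}+\log\frac1\delta)/\eps^2)$ labeled examples and time $\poly((d+1)^\ell,\frac1\eps,\log\frac1\delta)$.
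\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:regression} with $r=\ell$, $Q=1$ and $\gamma=\eps/16$. Accept and output $h_1$ if
\[
    \gap(\bh;S_{\mathrm{inp}})\le\gap(\bh;S_1)+\tau+2\gamma,
\]
and reject otherwise. Fix $f\in\C$ with $\err(f;\Dl)\le\opt+\gamma$, and let $\bq$ be its sandwiching pair. By Hoeffding's inequality, $\err(f;\Sinp)\le\opt+2\gamma$ except with probability $\delta/2$. Assume this, and assume the conclusions of Theorem~\ref{thm:regression} with $\Scln=\Sinp$ and $\eta=0$.

\medskip\noindent\textbf{Soundness.} If the test passes, part~\ref{item:estimates} gives $\gap(\bh;\D)\le\gap(\bh;\D^*)+\tau+4\gamma$. By \eqref{eq:error}, part~\ref{item:main} and \eqref{eq:sandwich},
\[
    \err(h_1;\Dl)\le(\opt+2\gamma)+\eps/2+2\gamma+(\tau+4\gamma)=\opt+\tau+\eps .
\]

\noindent\textbf{Completeness.} The gap of $\bh$ is the probability of an event. So if $\D$ is within distance $\tau$ of $\D^*$, then $\gap(\bh;\D)\le\gap(\bh;\D^*)+\tau$, and the test passes by part~\ref{item:estimates}.
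\end{proof}

\section{Discussion}

The three learning theorems of \cite{KSTV25} follow from one regression objective and two choices of comparison pair. We bypass their filtering theorem and do not reprove it. It remains the relevant tool when the goal is a cleaned dataset. We close with two questions.
\begin{enumerate}
    \item \textit{Randomized Hypotheses:} Can a similar convex program reach the error $\eta+\eps$ of \cite{Bla26,KSTV26}, without filtering or online optimization?
    \item \textit{Weaker Approximators:} We use squared error only to produce $\mathcal L_1$ approximators that are bounded on one side. Do ordinary $\mathcal L_1$ approximators suffice for BC-learning under every distribution? This question goes back to \cite{KSTV25}; see \cite{KSTV26} for the Gaussian and uniform distributions.
\end{enumerate}

\appendix

\section{Additional Tools}\label{app:tools}

We use the VC theorem in the following form \cite{VC71,Tal94} (see \cite[Theorem 6.8]{SB14}). There is a universal constant $C_0$ such that the following holds for every distribution, every family of events of VC dimension at most $v\ge1$, and all $\gamma,\beta\in(0,1)$. In a sample of at least $C_0(v+\log\frac1\beta)/\gamma^2$ independent draws, with probability at least $1-\beta$, every event in the family has frequency within $\gamma$ of its probability.

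\begin{lemma}[Uniform Convergence]\label{lem:vc}
There is a universal constant $C_1$ with the following property. Let $\gamma,\beta\in(0,1)$, and let $\bar S$ consist of at least $C_1((d+1)^r+\log\frac1\beta)/\gamma^2$ independent draws from any labeled distribution $\Dl$. With probability at least $1-\beta$, every pair $\bh$ of degree-$r$ PTFs satisfies
\[
    |\loss(\bh;\bar S)-\loss(\bh;\Dl)|\le\gamma\qquad\text{and}\qquad|\gap(\bh;S)-\gap(\bh;\D)|\le\gamma .
\]
The second bound does not involve labels, so it also applies to unlabeled samples.
\end{lemma}

\begin{proof}
Let $N=(d+1)^r$. Degree-$r$ PTFs are homogeneous halfspaces in at most $N$ monomials, so their VC dimension is at most $N$. By Sauer's lemma, they realize at most $(10e)^N$ sign patterns on any $10N$ points. Pairs of them therefore realize at most $(10e)^{2N}<2^{10N}$ patterns. On fixed labeled points, the pattern of $\bh$ determines which points satisfy $h_y(\x)\ne y$ and which satisfy $h_1(\x)>h_{-1}(\x)$. So each of these two families of events has VC dimension less than $10N$. Apply the VC theorem to each with failure probability $\beta/2$.
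\end{proof}

\end{document}
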